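# Consensus Thresholds for Distributed Online Learning with Multiple Kernels on Heterogeneous I.I.D. Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chae and Hong ask that every learner in a network do as well on its own data as the best common function, while nearly agreeing with its neighbors. They state $O(\sqrt T)$ bounds for both regret and discrepancy. We determine how far these bounds can be improved for the squared loss, with $P$ kernels and i.i.d. streams whose distributions differ arbitrarily across learners. Against the best common function in hindsight, zero discrepancy and $\tilde O(\sqrt T)$ regret can be achieved together. If the learners must stay in the comparison class and $P\ge T^2$, discrepancy of order $\sqrt{T\log P}$ is necessary, and a smaller budget raises the regret to order $T^{3/4}\log^{1/4}P$. Against the best common function in population, the necessary and sufficient discrepancy is $V=\min\{(PT)^{1/3},\sqrt T\}$, up to logarithms. Below this threshold the minimax regret is $\tilde\Theta(\sqrt{TV})$, which runs from $T^{2/3}$ for one kernel to $T^{3/4}$ for many.

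## I. Introduction

Devices that learn from local streams often need to end up with the same model. Their data, however, come from different distributions, and each device cares about its own prediction error. Chae and Hong [1] express both concerns in their analysis of distributed online multiple kernel learning (DOMKL). Each learner's loss *on its own data* is compared with that of a common optimal function. A second quantity, the discrepancy, sums the squared disagreement with the neighbors.

This criterion differs from the usual ones. Near-optimal bounds for decentralized online optimization [2], [3] evaluate every learner on the global loss. Methods with proximity constraints [4] control a network-wide objective. Personalized learning [5], [6] does not require agreement, and multi-group learning [7] lets the prediction depend on the group. Closest in spirit, Blum et al. [8] show that equal error rates across groups can be impossible to preserve online. We know of no earlier work that determines the discrepancy needed under the criterion of [1] on stochastic streams.

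The difficulty is that the common optimum is not optimal for any one learner. An estimation error of size $\varepsilon$ can cost the network $\varepsilon^2$ and an individual learner $\varepsilon$. For kernel classes, $\varepsilon$ can be as large as $T^{-1/4}$. Our contributions are as follows.

- We give a rule with exact consensus and $\tilde O(\sqrt T)$ regret at every learner. It steers the time average of the predictions to the hindsight optimum, which cancels the first-order errors of all learners at once.
- We show that for large dictionaries this requires leaving the comparison class. For *proper* algorithms, which stay in the class, the $\sqrt T$ discrepancy of [1] cannot be improved.
- We find the discrepancy threshold for the population optimum, for every $P$. Under exact consensus, this comparator is polynomially harder than the hindsight optimum, and additional kernels cost $P^{1/6}$ rather than a power of $\log P$.

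Table I summarizes the results. In each row, regret $\tilde O(\sqrt T)$ is attainable at the threshold.

**Table I. Minimax rates, up to logarithms.**

| Comparator | Algorithms | Discrepancy threshold | Regret below the threshold |
|---|---|---|---|
| Hindsight | all | $0$ | — |
| Hindsight, $P\ge T^2$ | proper | $\sqrt T$ | $T^{3/4}$ |
| Population | all, or proper | $\min\{(PT)^{1/3},\sqrt T\}$ | $\min\{P^{1/6}T^{2/3},T^{3/4}\}$ |

Section II gives the model, Section III the algorithms, and Section IV the theorems and proofs. Section V concludes.

*Notations:* We write $|\cdot|$ for the Euclidean norm and $[K]=\{1,\dots,K\}$. Positive constants $c,C$ depend only on the number $K$ of learners. Put $\omega=\log(ePT)$ and $\zeta_n=\sqrt{\omega/n}$. The symbols $\tilde O$ and $\lesssim$ hide constants and powers of $\omega$. "With high probability" (w.h.p.) means with probability at least $1-T^{-a}$, where the absolute constant $a$ is as large as the union bounds require.

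## II. Preliminaries

There are $K\ge2$ learners on a connected undirected graph, and $\mathcal N_k$ is the set of neighbors of learner $k$. A dictionary consists of $P$ feature maps $z_p$, of arbitrary finite dimension, with $|z_p(x)|\le1$. The comparison class is
$$\mathcal F=\Big\{\sum_{p}\theta_p^{\mathsf T}z_p:\ \sum_p|\theta_p|\le1\Big\}.$$
These are the convex combinations of kernel functions used in [1], with the norm bound set to one.

In round $t\in[T]$, learner $k$ chooses a function $f_{k,t}$ with values in $[-1,1]$. It then receives $(x_{k,t},y_{k,t})\sim\mathcal D_k$, where $|y_{k,t}|\le1$, and communicates with its neighbors. All samples are independent. The loss is $\ell_{k,t}(f)=(f(x_{k,t})-y_{k,t})^2$. An algorithm is *proper* if $f_{k,t}\in\mathcal F$ always.

Let $L_k$ and $\|\cdot\|_k$ be the risk and the $L^2$ norm under $\mathcal D_k$. Let $L$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\bar{\mathcal D}=K^{-1}\sum_k\mathcal D_k$. Define
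$$S_n=\frac1K\sum_{t\le n}\sum_k\ell_{k,t},\qquad g_n\in\arg\min_{\mathcal F}S_n,$$
with $g_n=0$ for $n\le0$. The *hindsight optimum* is $f^\star=g_T$, the solution over $\mathcal F$ of the consensus-constrained problem of [1]. The *population optimum* is $f^\circ\in\arg\min_{\mathcal F}L$. We study
$$R^\star=\mathbb E\max_k\sum_t\big[\ell_{k,t}(f_{k,t})-\ell_{k,t}(f^\star)\big],$$
the analogous regret $R^\circ$ against $f^\circ$, and the discrepancy
$$D=\max_k\mathbb E\sum_t\Big[\sum_{l\in\mathcal N_k}(f_{k,t}-f_{l,t})(x_{k,t})\Big]^2 .$$

We use the following known facts. The first two concern $n\le T$ samples from any distribution.

**(F1)** The worst-case Rademacher complexity of $\mathcal F$ is $O(\sqrt{\log(2P)/n})$ [9]. By contraction and bounded differences, w.h.p. all empirical risks on $\mathcal F$ are within $C_0\zeta_n$ of their means. The same holds for the empirical means of $e(x,y)f(x)$, for any fixed $|e|\le2$.

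**(F2)** W.h.p., every $u\in2\mathcal F$ has $L^2$ norm at most its empirical $L^2$ norm plus $C\omega^2/\sqrt n$. This is [10, Theorem 1] for the squared loss with label zero, combined with (F1).

**(F3)** If $g$ minimizes a population or empirical squared risk over the convex set $\mathcal F$, then the excess risk of $f\in\mathcal F$ is at least the squared norm of $f-g$ under the same distribution.

For functions bounded by one,
$$|L_k(f)-L_k(g)|\le4\sqrt K\,\|f-g\|.\tag{1}$$
Moreover, replacing every $\ell_{k,t}$ by $L_k$ changes $R^\circ$ by at most $C\sqrt T$ and $R^\star$ by at most $C\sqrt{T\omega}$. This follows from a martingale variance bound and (F1). We call the resulting expression the *risk form* of the regret.

*Remark 1:* The bounds in [1] are stated for arbitrary sequences, but some restriction is necessary. This follows from a two-phase argument of the kind used in [8].

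Take $K=2$, $P=1$ and $z_1\equiv1$. Give the learners the labels $1$ and $-1$ for $T/2$ rounds, and then a common label $\pi\in\{\pm1\}$. The optimum $\pi/2$ has loss $T/4$ at learner 1 if $\pi=1$, and at learner 2 if $\pi=-1$. First-half predictions $a,b$ do not depend on $\pi$, and $(1-a)^2+(1+b)^2\ge2-2|a-b|$. The two regrets therefore sum to at least $T/2-\sqrt{2TD}$.

## III. Methods

The learners forward all samples, so in round $t$ everyone knows the data of the first $t-K$ rounds. They share a random seed and break ties identically. We do not optimize communication or address privacy.

### A. Steering the Time Average

**Algorithm 1.** Every learner computes
$$u_t=\begin{cases}g_{t-K},&t\le T/2,\\[4pt] \dfrac{T g_{t-K}-\sum_{t'<t}u_{t'}}{T-t+1},&t>T/2,\end{cases}$$
and plays $u_t$ clipped to $[-1,1]$.

In the second half, $u_t$ is the function that would bring the time average to $g_{t-K}$ if it were repeated until round $T$. Spreading a deficit over the remaining rounds is familiar from re-solving policies in revenue management [11].

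### B. Local Choice Among Near-Minimizers

**Algorithm 2.** Let $n=t-K$, and play $0$ if $n\le0$. Otherwise, learner $k$ minimizes its own empirical risk on the first $n$ rounds over
$$\mathcal F_n=\{f\in\mathcal F:\ S_n(f)\le S_n(g_n)+4C_0n\zeta_n\}.$$

Optimizing a second criterion over near-minimizers is the Rashomon-set idea of [12].

### C. Debiased Targets

To agree more closely, the learners estimate the values $L_k(f^\circ)$ that they have to match. The key step is to estimate an excess risk more accurately than it can be reduced. Put $\lambda=P^{1/3}n^{-2/3}$. For $n\ge P^2$,
$$P/n\le\sqrt P\,n^{-3/4}\le\lambda\le n^{-1/2},\qquad \lambda^{3/2}=\sqrt P/n.\tag{2}$$

**Lemma 1.** Let $P^2\le n\le T$, and let a given $g\in\mathcal F$ have excess risk $\Delta$ over $\mathcal F$ under an unknown distribution. From $3n$ samples one can compute $\hat\Delta$ such that, w.h.p.,
$$|\hat\Delta-\Delta|\lesssim\lambda+\sqrt{P\Delta/n}.$$

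*Proof:* See Appendix A. ∎

The estimator removes bias by multiplying independent sample means, as is classical for quadratic functionals [13]. Kong and Valiant [14] use this idea to estimate the best linear risk from few samples. Here it has to be combined with a norm constraint and an optimization over kernel weights.

**Lemma 2.** Let $P^2\le n\le T$. From $5n$ rounds of data one can compute $h_1,\dots,h_K\in\mathcal F$ such that, w.h.p., for all $k,l$,
$$L_k(h_k)-L_k(f^\circ)\lesssim n^{-1/2},\qquad\|h_k-h_l\|^2\lesssim\lambda .$$

*Proof:* See Appendix B. ∎

**Algorithm 3.** Let $n=\lfloor(t-K)/5\rfloor$. If $n\ge P^2$, learner $k$ plays the function $h_k$ of Lemma 2. Otherwise it follows Algorithm 2.

Algorithms 1 and 2 solve convex programs. Algorithm 3 also searches a grid whose size is exponential in $P$.

## IV. Regret Analysis

The upper bounds below hold for every dictionary and all distributions. The lower bounds hold on every connected graph, even for randomized learners that see all past data without delay. In the lower bounds, $T$ is at least a sufficiently large constant.

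**Theorem 1.** (a) Algorithm 1 has $D=0$ and $R^\star=\tilde O(\sqrt T)$.

(b) There is a single kernel for which every algorithm has $R^\star,R^\circ\ge c\sqrt T$ for some distributions.

**Theorem 2.** (a) Algorithm 2 is proper and has $R^\star,R^\circ,D\le C\sqrt{T\omega}$. Another proper algorithm has $D=0$ and $R^\star\le CT^{3/4}\omega^{1/4}$.

(b) Let $T^2\le P\le e^{\sqrt T}$. There is a dictionary for which every proper algorithm that guarantees $D\le c\sqrt{T\omega}$ has, for some distributions,
$$R^\star\ge c\,T^{3/4}\omega^{1/4}.$$

**Theorem 3.** Let $P\ge1$ and $V=\min\{(PT)^{1/3},\sqrt T\}$.

(a) Algorithm 3 is proper and has $R^\circ=\tilde O(\sqrt T)$ and $D=\tilde O(V)$. Another proper algorithm has $D=0$ and $R^\circ=\tilde O(\sqrt{TV})$.

(b) There is a dictionary for which every algorithm, proper or not, that guarantees $D\le cV/\log^2T$ has, for some distributions,
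$$R^\circ\ge c\sqrt{TV}/\log T.$$

Both thresholds are abrupt. Up to logarithms, a budget below the threshold is no better than exact consensus, and a budget above it is as good as no constraint.

### A. Proof of Theorem 1

*(a) The upper bound.* We first show that the empirical minimizer moves little near the horizon.

**Lemma 3.** If $\sqrt T\le j\le3T/4$, then $\mathbb E\|g_{T-j}-g_T\|^2\lesssim jT^{-3/2}$.

*Proof:* Let $s_n=\mathbb E\min_{\mathcal F}S_n$. Evaluating $g_T$ on a uniformly random set of $T-j$ rounds gives $s_{T-j}\le(1-j/T)s_T$. The last $j$ rounds are independent of $g_{T-j}$, so
$$\mathbb E[S_T(g_{T-j})-S_T(g_T)]=s_{T-j}+j\,\mathbb EL(g_{T-j})-s_T\le j\big(\mathbb EL(g_{T-j})-s_T/T\big).$$
By (F1), this is at most $Cj\zeta_T$. By (F3), the pooled empirical squared norm of $g_{T-j}-g_T$ has mean at most $Cj\zeta_T/T$. Apply (F2) to each learner's sample, and use $1/T\le jT^{-3/2}$. ∎

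We may assume $T\ge16K$. Write $[u]=(\mathbb E\|u\|^2)^{1/2}$ for random functions, and set
$$d_t=g_{t-K}-f^\star,\quad a_t=\sum_{t'\le t}(u_{t'}-f^\star),\quad t_0=\lfloor T/2\rfloor,\quad t_1=T-\lceil\sqrt T\rceil .$$
For $t\le t_0$, (F1) and (F3) give $[u_t-f^\star]\lesssim t^{-1/4}$. Hence $[a_{t_0}]\lesssim T^{3/4}$.

For $t_0<t\le t_1$, put $j=T-t$. The update rule gives
$$u_t-f^\star=\frac{Td_t-a_{t-1}}{j+1},\qquad \frac{a_t}{j}=\frac{a_{t-1}}{j+1}+\frac{Td_t}{j(j+1)}.\tag{3}$$
By Lemma 3, $[d_t]\lesssim\sqrt j\,T^{-3/4}$. Summing the second identity and using the triangle inequality,
$$\frac{[a_t]}j\lesssim T^{-1/4}+T^{1/4}\sum_{i\ge j}i^{-3/2}\lesssim T^{1/4}j^{-1/2}.$$
The first identity then gives $[u_t-f^\star]\lesssim T^{1/4}j^{-1/2}$. Consequently,
$$\sum_{t\le t_1}[u_t-f^\star]^2\lesssim\sqrt T,\qquad[a_{t_1}]\lesssim\sqrt T.\tag{4}$$

For every $k$, expanding the square yields
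$$\begin{aligned}\sum_{t\le t_1}\big(L_k(u_t)-L_k(f^\star)\big)&=\sum_{t\le t_1}\|u_t-f^\star\|_k^2+2\,\mathbb E_{\mathcal D_k}\big[(f^\star(x)-y)a_{t_1}(x)\big]\\&\le K\sum_{t\le t_1}\|u_t-f^\star\|^2+4\sqrt K\,\|a_{t_1}\|.\end{aligned}$$
The last expression does not depend on $k$, and its mean is $\tilde O(\sqrt T)$ by (4). Clipping does not increase the risk, and each of the last $\lceil\sqrt T\rceil$ rounds costs at most 4. This bounds the risk form of $R^\star$.

*(b) The lower bound.* This is standard; compare [10, Section 3]. Let $x$ be uniform on $[N]$ with $N=\lceil\sqrt{KT}\rceil$, and let $z_1(x)$ be the basis vector $\mathbf e_x$. All learners receive sign labels with mean $\tau_x/(2\sqrt N)$, for uniform signs $\tau_x$.

Flipping one $\tau_x$ changes the law of the data by KL divergence at most $KT/N^2\le1$. Assouad's lemma gives average excess risk at least $c/N$ for each learner in each round. Finally, the regret averaged over learners is at least as large against $f^\star$ as against $f^\circ$. ∎

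### B. Proof of Theorem 2

*(a) The upper bound.* By (F1), w.h.p. $L(f^\star)\le L(f^\circ)+2C_0\zeta_T$, and both $f^\star$ and $f^\circ$ lie in every $\mathcal F_n$. Hence $L_k(f_{k,t})$ exceeds the $L_k$-risk of either comparator by at most $2C_0\zeta_n$.

Every $f\in\mathcal F_n$ has excess pooled risk at most $6C_0\zeta_n$. By (F3), $\|f_{k,t}-f_{l,t}\|^2\le24C_0\zeta_n$. Summing over $t$ proves the first claim. For exact consensus, let all learners play $f_{1,t}$, which they can all compute. By (1), this costs an additional $C\sum_n\sqrt{\zeta_n}\le CT^{3/4}\omega^{1/4}$.

*(b) The lower bound.* The following setting is also used for Theorem 3. All learners have the same input distribution, and one coordinate $s$ of the input is a uniform sign. Labels are signs with
$$\mathbb E_{\mathcal D_k}[y\mid x]=m(x)+\delta_ks,\qquad|m|\le\tfrac12,\tag{5}$$
where $\delta_1=\frac14$, $\delta_2=-\frac14$, and the other $\delta_k$ are zero. Thus $L(f)=\|f-m\|^2+\text{const}$. Put $b_{k,t}=\langle s,f_{k,t}\rangle$ and $B=\sum_tb_{1,t}$.

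**Lemma 4.** Under (5),
$$R^\star\ge\tfrac12\mathbb E\big|B-T\langle s,f^\star\rangle\big|-T\,\mathbb E\|f^\star-m\|^2-C\sqrt{TD}-C\sqrt{T\omega}.$$
The same holds for $R^\circ$ and $f^\circ$, with $C\sqrt T$ as the last term.

*Proof:* For all $f,g$,
$$L_k(f)-L_k(g)\ge-\|g-m\|^2-2\delta_k\langle s,f-g\rangle .$$
Sum over $t$ and take the larger of the bounds for $k=1,2$. This proves the claim in risk form, with the error term $\frac12\mathbb E\sum_t|b_{1,t}-b_{2,t}|$.

The kernel of the graph Laplacian consists of the constant vectors, so
$$|b_{1,t}-b_{2,t}|\le C\sum_k\Big|\sum_{l\in\mathcal N_k}(b_{k,t}-b_{l,t})\Big|\le C\sum_k\Big\|\sum_{l\in\mathcal N_k}(f_{k,t}-f_{l,t})\Big\|.$$
Each $x_{k,t}$ is independent of the functions played in round $t$. By Cauchy–Schwarz, the error term is therefore at most $C\sqrt{TD}$. ∎

We also record an identity. Suppose a sign label has conditional mean $\mu(x)$. Adding $u(x)$ to the mean gives the likelihood ratio $1+yu/(1+y\mu)$. Under the original law, the ratios for two perturbations $u,u'$ have inner product
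$$1+\mathbb E\big[uu'/(1-\mu^2)\big].\tag{6}$$

*Construction.* Let $x=(s,\sigma_1,\dots,\sigma_P)$ consist of independent uniform signs. Set $r=\lfloor c_0/\zeta_T\rfloor$ for a small constant $c_0\le1$, and $\varepsilon^2=1/(8r)$. Give each index a type $\pi_p\in\{\pm1\}$, with at least $\lfloor P/2\rfloor$ indices of each type. For a hidden set $S$ of $r$ indices, all of one type $\pi$, let
$$z_p=\frac{\sigma_p+\pi_p\varepsilon s}4,\qquad m=\frac1{2r}\sum_{p\in S}\sigma_p .$$
Every $f\in\mathcal F$ satisfies $|\langle s,f\rangle|\le\varepsilon/4$.

*The hindsight optimum identifies the type.* Let $G(\theta)$ be eight times the gradient of $S_T/T$ in the coefficients $\theta$. Its population version has coordinates
$$\theta_p-\tfrac2r1_S(p)+\varepsilon^2\pi_p\sum_i\pi_i\theta_i.$$
Apply Hoeffding's inequality to the empirical means of all $z_pz_i$ and $yz_p$. For small $c_0$, w.h.p., every feasible $\theta$ satisfies
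$$\big|G_p(\theta)-\theta_p+\tfrac2r1_S(p)\big|\le\tfrac1{4r}\quad\text{for all }p.\tag{7}$$

Let $\theta$ be a minimizer. Some $p\in S$ has $\theta_p\le1/r$, so $\max_p|G_p|\ge3/(4r)$. Optimality on the $\ell_1$ ball means $-G^{\mathsf T}\theta=\max_p|G_p|$. Hence $\sum_p|\theta_p|=1$, and every nonzero coordinate has $-\operatorname{sign}(\theta_p)G_p\ge3/(4r)$. By (7), such a coordinate has $p\in S$ and $0<\theta_p\le2/r$. Therefore, w.h.p.,
$$\langle s,f^\star\rangle=\pi\varepsilon/4,\qquad\|f^\star-m\|^2\le1/r.\tag{8}$$

*The type is hidden for a constant fraction of the rounds.* We use the standard second-moment bound for sparse mixtures, as in [15]. For each type, fix $r$ disjoint blocks of $Q=\lfloor P/(2r)\rfloor$ indices. Given $\pi$, form $S$ by choosing one index uniformly from each block of that type.

Let $n=\lfloor r^2\log P/(4K)\rfloor$, so that $cT\le n\le T$. Compare the law of the first $n$ rounds with their law under $m=0$. With $S'$ an independent copy of $S$, (6) gives
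$$1+\chi^2\le\mathbb E\,e^{Kn|S\cap S'|/r^2}\le\big(1+P^{1/4}/Q\big)^r\le\exp(4P^{-1/4}).$$
The last step uses $Q\ge P/(4r)$ and $r^2\le T\le\sqrt P$. For large $T$, the laws for $\pi=1$ and $\pi=-1$ are thus within total variation $1/2$.

*Early errors cannot be repaid.* For a proper algorithm, every term $\varepsilon/4-\pi b_{1,t}$ is nonnegative. On the event (8),
$$\big|B-T\langle s,f^\star\rangle\big|\ge X_\pi:=\sum_{t\le n}(\varepsilon/4-\pi b_{1,t}).$$
The variables $X_1,X_{-1}$ are nonnegative, use only the first $n$ rounds, and sum to $n\varepsilon/2$. Hence some $\pi$ has $\mathbb E_\pi X_\pi\ge n\varepsilon/8$. By Lemma 4, some $S$ gives
$$R^\star\ge n\varepsilon/16-T/r-C\sqrt{TD}-C\sqrt{T\omega}.$$
Here $n\varepsilon\ge cT^{3/4}\omega^{1/4}$, while $T/r\le C\sqrt{T\omega}$ is of smaller order because $\omega\le C\sqrt T$. A sufficiently small constant in the bound on $D$ completes the proof. ∎

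### C. Proof of Theorem 3

*(a) The upper bound.* By Lemma 2 and the proof of Theorem 2(a), w.h.p., in every round,
$$L_k(f_{k,t})-L_k(f^\circ)\lesssim t^{-1/2},\qquad\|f_{k,t}-f_{l,t}\|^2\lesssim\min\{P^{1/3}t^{-2/3},t^{-1/2}\}.$$
Summing proves the first claim. If all learners play $f_{1,t}$ instead, (1) and Cauchy–Schwarz bound the additional regret by $\tilde O(\sqrt{TV})$.

*(b) The lower bound.* We let undetectable signals compete for the norm budget with a weak feature on which the learners disagree.

Fix an integer $1\le J\le\sqrt T$. Let $N\ge16$ be the least power of two with $N^{3/2}\ge16KT/J^2$, and put
$$\varepsilon=(NJ)^{-1/2},\qquad\alpha=\frac1{4J\sqrt N}.$$
Then $T\varepsilon^2$ is of order $(JT)^{1/3}$. The input is $x=(s,i,\sigma_1,\dots,\sigma_J)$, with $i$ uniform on $[N]$ and the other coordinates uniform signs, all independent. In (5), take
$$m(x)=\theta_0\varepsilon s+\alpha\sum_{p=1}^Ja_p\tau_{p,i}\sigma_p,\tag{9}$$
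where $\theta_0\in[0,1]$ is fixed, $|a_p|\le1$, and the $\tau_{p,i}$ are signs. We have $|m|\le1/2$. Since $0\in\mathcal F$, also $\|f^\circ-m\|^2\le\|m\|^2\le2\varepsilon^2$.

Given laws $\nu_0,\nu_1$ on $[-1,1]$, prior $j$ draws the $a_p$ independently from $\nu_j$ and the $\tau_{p,i}$ independently and uniformly.

**Lemma 5.** If $\nu_0,\nu_1$ have equal moments up to order $h\ge0$, the laws of all data under the two priors are within total variation $J4^{-h}/2$.

*Proof:* See Appendix C. ∎

Let $J_0$ be a large absolute constant. In both cases below, the dictionary is filled up to size $P$ with duplicates.

*Case 1: $P>J_0$.* Take $J=\min\{P-1,\lfloor\sqrt T\rfloor\}$ and the maps $z_0=\varepsilon s$ and $z_p=\sigma_p\mathbf e_i$ for $p\in[J]$. The coefficient vector of $m$ in block $p$ has norm $r_p=|a_p|/(4J)$.

We use the moment-matching priors of Lepski, Nemirovski and Spokoiny [16], in the form of [17, Lemma 1]. For every even $h>0$, there are laws on $[-1,1]$ with equal moments up to order $h$ and
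$$12\gamma:=\mathbb E_{\nu_1}|a|-\mathbb E_{\nu_0}|a|\ge c/h.$$
Choose $h=2\lceil\log J\rceil$, so that the total variation is at most $1/2$. Set $\theta_0=1-\gamma-\mathbb E_{\nu_0}|a|/4$, which is at least $2/3$.

The variance of $\sum_pr_p$ is at most $1/(16J)$. For large $J_0$, Chebyshev's inequality shows that each of the following has probability at least $7/8$:
$$\theta_0+\sum_pr_p\le1\ \text{ under prior 0},\qquad\theta_0+\sum_pr_p\ge1+\gamma\ \text{ under prior 1}.$$
On the first event $f^\circ=m$, so $\langle s,f^\circ\rangle=\varepsilon\theta_0$.

On the second event the norm constraint is active. The blocks are orthogonal, with curvature $\varepsilon^2=1/(NJ)$ in block 0 and $1/N$ in the others. By the optimality conditions, for some $\mu\ge0$ the projection shortens block 0 by $\min\{\theta_0,NJ\mu\}$ and block $p$ by $\min\{r_p,N\mu\}$. The total shortening is at least $\gamma$ and at most $2NJ\mu$. Hence block 0 is shortened by at least $\gamma/2$, and
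$$\langle s,f^\circ\rangle\le\varepsilon(\theta_0-\gamma/2).$$

*Case 2: $P\le J_0$.* Take $J=1$, $\theta_0=1$ and the single map $z=(\varepsilon s,\sigma_1\mathbf e_i)/\sqrt{1+\varepsilon^2}$. Its second-moment matrix is $I/(N+1)$, and the coefficient vector of $m$ has norm greater than one. The projection therefore normalizes that vector, which gives
$$\langle s,f^\circ\rangle=(N+1)^{-1/2}(1+a_1^2/16)^{-1/2}.$$
Let $\nu_0,\nu_1$ be point masses at $0$ and $1$. Lemma 5 with $h=0$ again gives total variation at most $1/2$.

*Completion.* In both cases $T\varepsilon^2$ is of order $V$. There are numbers $\psi$ and $\beta\ge c\varepsilon/\log T$ such that $\langle s,f^\circ\rangle\ge\psi+\beta$ under prior 0 and $\langle s,f^\circ\rangle\le\psi-\beta$ under prior 1, each with probability at least $7/8$.

The test that compares $B/T$ with $\psi$ has error probabilities summing to at least $1/2$. Under one of the priors, therefore, $|B-T\langle s,f^\circ\rangle|\ge T\beta$ with probability at least $1/8$. By Lemma 4, some instance has
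$$R^\circ\ge c\sqrt{TV}/\log T-CV-C\sqrt{TD}-C\sqrt T .$$
Since $T^{1/3}\le V\le\sqrt T$, the claim follows. ∎

*Remark 2:* Theorem 3(b) also holds for the Gaussian random-feature maps of [1], with any bandwidths, a suitable number $M$ of frequencies, and input dimension at least $MP$.

To see this, replace the $\mathbf e_i$ by the rows of an orthogonal Hadamard matrix, and in Case 1 replace $z_0$ by $z_0\mathbf 1/\sqrt N$. This leaves $\mathcal F$ unchanged. All maps now have $M\in\{N,N+1\}$ entries, each of size at most $M^{-1/2}$. The $MP$ frequencies are almost surely linearly independent, so inputs can realize any phases. Choose phases for which the cosine features equal these entries, and give each phase an independent random sign. The sine features then have conditional mean zero given the original input and label. They can only add risk and norm, so $f^\circ$ and the proof are unchanged.

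## V. Conclusion

For heterogeneous i.i.d. streams, the $\sqrt T$ discrepancy in [1] can be reduced to zero by improper learners. It cannot be reduced by proper learners with large dictionaries. Against the population optimum, the threshold is $\min\{(PT)^{1/3},\sqrt T\}$ up to logarithms.

Three questions remain: the threshold in Theorem 2 for small dictionaries, the best dependence on the network, and whether Lemma 1 can be achieved in time polynomial in $P$.

## Appendix A: Proof of Lemma 1

Here $L$, $\|\cdot\|$, $f^\circ$ and $E$ refer to the distribution in the lemma. Split the data into three batches of size $n$, with empirical means $E_0,E_1,E_2$. Let $\|\cdot\|_0$ be the empirical norm on batch 0.

*The estimator.* Let $q$ range over the nonnegative vectors in $n^{-2}\mathbb Z^P$ with $\sum_pq_p\le1$. Let $\mu$ range over $\{\lambda,2\lambda,\dots,\lceil3/\lambda\rceil\lambda\}$. There are at most $e^{CP\omega}$ pairs $(q,\mu)$.

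Put $z_q=(\sqrt{q_p}\,z_p)_{p\in[P]}$ and $f_v=v^{\mathsf T}z_q$. Then $|z_q|\le1$, and $f_v\in\mathcal F$ whenever $|v|\le1$. Define
$$A=E_0[z_qz_q^{\mathsf T}]+\mu I,\qquad b_j=E_j[(y-g)z_q]+E_0[gz_q]\quad(j=1,2),$$
$$\hat U(q,\mu)=b_1^{\mathsf T}A^{-1}b_2+\mu-(E_1+E_2)[(y-g)g]-\|g\|_0^2,$$
and set $\hat\Delta=\max_q\min_\mu\hat U(q,\mu)$.

*Decomposition.* Let $b=E[(y-g)z_q]+E_0[gz_q]$, $\xi_j=b_j-b$, $w=A^{-1}b$ and $|v|_A^2=v^{\mathsf T}Av$. Define
$$W(f)=2E[(y-g)(f-g)]-\|f-g\|_0^2=L(g)-L(f)+\|f-g\|^2-\|f-g\|_0^2,$$
$$\Xi(u)=(E_1+E_2-2E)[(y-g)u].$$
The quadratic $v\mapsto W(f_v)+\mu(1-|v|^2)$ has Hessian $-2A$ and maximizer $w$. Expanding $b_j=b+\xi_j$ gives
$$\hat U=W(f_w)+\mu(1-|w|^2)+\Xi(f_w-g)+\xi_1^{\mathsf T}A^{-1}\xi_2.\tag{10}$$

*Concentration.* For a function $u$ independent of batch $j$, Bernstein's inequality gives
$$\big|(E_j-E)[(y-g)u]\big|\lesssim\|u\|\sqrt{P/n}+\|u\|_\infty P/n,\tag{11}$$
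with failure probability $e^{-C'P\omega}$ for any chosen constant $C'$. We apply it a bounded number of times for each $(q,\mu)$, so w.h.p. all applications hold together.

By (F2), homogeneity and $\mu\ge1/n$, we have $\|f_v\|\lesssim|v|_A$ for all $v$. Also $\|f_v\|_\infty\le|v|_A/\sqrt\lambda$. For $v$ independent of batch $j$, (2) and (11) then give
$$|\xi_j^{\mathsf T}v|\lesssim|v|_A\sqrt{P/n}.\tag{12}$$
By (F1), $|\xi_2|\lesssim n^{-1/2}$ for all $q$. Taking $j=1$ and $v=A^{-1}\xi_2$ in (12),
$$|\xi_1^{\mathsf T}A^{-1}\xi_2|\lesssim\frac{\sqrt P}{n\sqrt\lambda}=\lambda.\tag{13}$$

*Upper bound on $\hat\Delta$.* Fix $q$, and take the least grid value $\mu$ with $|w|\le1$. It exists because $|b|\le3$. If $\mu>\lambda$, comparing with the preceding grid value in an eigenbasis of $A$ gives $|w|\ge1-\lambda/\mu$. In all cases, $\mu(1-|w|^2)\le2\lambda$.

Put $d=\|f_w-f^\circ\|$. By (F3), $L(g)-L(f_w)\le\Delta-d^2$ and $\|f_w-g\|\le d+\sqrt\Delta$. By (F2),
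$$\|f_w-g\|^2-\|f_w-g\|_0^2\lesssim\|f_w-g\|/\sqrt n.$$
Substituting these bounds, (11) and (13) into (10),
$$\hat U\le\Delta-d^2+\tilde O\big((d+\sqrt\Delta)\sqrt{P/n}+\lambda\big)\le\Delta+\tilde O\big(\lambda+\sqrt{P\Delta/n}\big).$$

*Lower bound on $\hat\Delta$.* Write $f^\circ=\sum_p\theta_p^{\mathsf T}z_p$ with $\sum_p|\theta_p|\le1$. Let $q_p=\lfloor n^2|\theta_p|\rfloor/n^2$, and let $w^\circ$ have blocks $\sqrt{q_p}\,\theta_p/|\theta_p|$, taken to be zero when $\theta_p=0$. Then $|w^\circ|\le1$ and $\|f_{w^\circ}-f^\circ\|_\infty\le1/n$.

For this $q$ and every $\mu$, (10) and (13) imply
$$\hat U\ge W(f_{w^\circ})+\Xi(f_{w^\circ}-g)+|w-w^\circ|_A^2+(\xi_1+\xi_2)^{\mathsf T}(w-w^\circ)-\tilde O(\lambda).$$
By (12), the third and fourth terms sum to at least $-\tilde O(P/n)$. The function $u=f_{w^\circ}-g$ is nonrandom, with $\|u\|_\infty\le2$ and $\|u\|\le\sqrt\Delta+1/n$. Bernstein's inequality for $u^2$ and $(y-g)u$ shows that the first two terms sum to at least $\Delta-\tilde O(\sqrt{\Delta/n}+1/n)$. ∎

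## Appendix B: Proof of Lemma 2

*Tilted risks.* Fix $k$. For $\eta\in[0,1]$, let $f_\eta$ minimize $L+\eta L_k$ over $\mathcal F$, with $f_0=f^\circ$. Set
$$e(\eta)=L(f_\eta)-L(f^\circ),\qquad\phi(\eta)=e(\eta)+\eta L_k(f_\eta).$$
Optimality and (F3) give $\|f_\eta-f_{\eta'}\|^2\le|\eta-\eta'|\,|L_k(f_\eta)-L_k(f_{\eta'})|$. Together with (1) and $0\le L_k\le4$, they yield
$$\|f_\eta-f_{\eta'}\|\le C|\eta-\eta'|,\qquad\|f_\eta-f^\circ\|^2\le e(\eta)\le4\eta.\tag{14}$$
In particular, $e$ is continuous. Also,
$$\frac{\phi(\eta)}\eta=\min_{f\in\mathcal F}\Big[L_k(f)+\frac{L(f)-L(f^\circ)}\eta\Big]$$
is nonincreasing in $\eta$ and is at most $L_k(f^\circ)$.

*Estimating $\phi$.* Let $H$ be the set of powers of two in $[1/(2n),1]$. For each $\eta\in H\cup\{0\}$, one round supplies a sample from $(\bar{\mathcal D}+\eta\mathcal D_k)/(1+\eta)$, by selecting a learner at random with the appropriate probabilities. Different $\eta$ and $k$ may reuse the same rounds.

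Use the first $n$ rounds to compute an empirical minimizer $\tilde f_\eta$ for this mixture. Its excess value $\Delta_\eta$ for $L+\eta L_k$ is $\tilde O(n^{-1/2})$. By Lemma 1 and (2), the next $3n$ rounds estimate $\Delta_\eta$ within $\tilde O(\lambda)$. Now
$$\phi(\eta)=\big[L(\tilde f_\eta)-L(\tilde f_0)+\eta L_k(\tilde f_\eta)\big]-\Delta_\eta+\Delta_0 .$$
By (F3) and (14), $\|\tilde f_\eta-\tilde f_0\|\lesssim\eta+n^{-1/4}$. By Bernstein's inequality, the last $n$ rounds estimate the bracket within $\tilde O(\eta n^{-1/2}+n^{-3/4})$.

We thus obtain estimates $\hat\phi$, and known deterministic numbers $\Lambda,\zeta$ with $\lambda\le\Lambda\lesssim\lambda$ and $\zeta\lesssim n^{-1/2}$, such that w.h.p.
$$|\hat\phi(\eta)-\phi(\eta)|\le\Lambda+\eta\zeta\qquad(\eta\in H).$$
Define the target $v_k=\max_{\eta\in H}(\hat\phi(\eta)-\Lambda)/\eta$. Then $v_k\le L_k(f^\circ)+\zeta$.

*The target can be met near $f^\circ$.* We claim that some nonrandom $f^{(k)}\in\mathcal F$ satisfies
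$$\|f^{(k)}-f^\circ\|^2\le4\Lambda,\qquad L_k(f^{(k)})\le v_k+2\Lambda+\zeta.\tag{15}$$
If $e(1)\le4\Lambda$, take $f^{(k)}=f_1$, and use $v_k\ge\phi(1)-2\Lambda-\zeta$.

Otherwise choose $\eta$ with $e(\eta)=4\Lambda$, and take $f^{(k)}=f_\eta$. By (14), $\eta\ge\Lambda\ge1/n$, so some $\eta'\in H$ lies in $[\eta/2,\eta]$. Then
$$v_k+\zeta\ge\frac{\phi(\eta')-2\Lambda}{\eta'}\ge\frac{\phi(\eta)-4\Lambda}\eta=L_k(f_\eta).$$
In both cases the distance bound follows from (14).

*Choosing the functions.* Use the last $n$ rounds. Among all $(h_1,\dots,h_K)\in\mathcal F^K$ for which the empirical risk of $h_k$ at learner $k$ is at most $v_k+2\Lambda+\zeta+C_0\zeta_n$, minimize the largest pairwise distance in the pooled empirical norm. Output zeros if there is no such tuple.

By (15) and (F1), w.h.p. the tuple $(f^{(k)})_k$ is feasible. It is nonrandom, so Bernstein's inequality bounds its squared empirical distances by $\tilde O(\lambda)$. The minimizer obeys the same bound, and (F2) gives $\|h_k-h_l\|^2\lesssim\lambda$. Finally, by (F1) and (2),
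$$L_k(h_k)\le L_k(f^\circ)+2\Lambda+2\zeta+2C_0\zeta_n\le L_k(f^\circ)+\tilde O(n^{-1/2}).\qquad∎$$

## Appendix C: Proof of Lemma 5

Change the law of $a_p$ from $\nu_0$ to $\nu_1$ for one $p$ at a time, conditioning on the parameters of all other blocks. It suffices to bound each conditional total variation by $4^{-h}/2$.

Use $a_p=0$ as the reference law. Its conditional label means $\mu_k(x)$ lie in $[-3/4,3/4]$, so $w_{k,i}=\mathbb E[(1-\mu_k^2)^{-1}\mid i]\in[1,3]$. By (6), the likelihood ratios for two values $(a,\tau)$ and $(a',\tau')$ of block $p$ have inner product
$$\prod_{k=1}^K(1+\alpha^2aa'Z_k)^T,\qquad Z_k=\frac1N\sum_iw_{k,i}\tau_i\tau'_i .$$

The coefficient of $(aa')^j$ has absolute value at most $(T\alpha^2\sum_k|Z_k|)^j/j!$. For independent uniform $\tau,\tau'$, Khintchine's inequality gives $(\mathbb E|Z_k|^j)^{1/j}\le3\sqrt{j/N}$. Since $j!\ge(j/e)^j$, the averaged coefficient $\kappa_j$ satisfies
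$$|\kappa_j|\le\big(3eKT\alpha^2/\sqrt N\big)^j\le16^{-j},$$
by the choice of $N$.

The squared $L^2$ distance between the two mixture likelihood ratios is therefore
$$\sum_j\kappa_j\big(\mathbb E_{\nu_0}a^j-\mathbb E_{\nu_1}a^j\big)^2\le4\sum_{j>h}16^{-j}\le16^{-h}.$$
Total variation is at most half the $L^2$ distance. ∎
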